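# How Much Is a Manipulated Graph Worth? The Exact Robust AUC of All Detectors and of Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

A fraud detector that reads a multi-relational graph faces an attacker who buys edge insertions and deletions at relation-specific prices. We determine the best AUC that any detector can guarantee, at every budget, in contextual block models whose degree diverges arbitrarily slowly. The answer is a minimization over distributions of posterior beliefs. One polynomial-time detector attains it, knowing neither the connectivity matrices, the costs, nor the budget, from any diverging number of labels audited after the attack. Our second main result gives the corresponding value for message passing: the formula is the same, with product couplings replaced by arbitrary couplings. The two values can be as far apart as 1 and 1/2. For two classes we compute the budget at which each family must abandon the graph. The threshold for message passing is exact at every degree, and two layers reach it without audits. Finally, a spectral detector that uses neither audits nor costs is asymptotically never worse than ignoring the graph. When the fraud probability given the features stays below one half, it is strictly better almost up to the optimal threshold.

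## 1 Introduction

Graph fraud detectors rely on ties that fraudsters partly control. Dongmo and Fokam Ninyim (2026) price these manipulations by relation and by action, and show that clean-trained detectors often fall below their graph-free counterparts, a failure they call the trust trap. In a contextual stochastic block model (CSBM), they bound the budget beyond which linear detectors on neighbor means must abandon the graph. For nonlinear detectors they give brackets, which are often wide. Their experiments lead them to recommend abstention when costs are unknown.

These results concern particular detectors. When one of them fails, we do not learn whether the attacker has destroyed the information in the graph or has only defeated an architecture. Results on robust community detection do not settle this either, because they treat small corruption levels or lose constant factors. We ask: *at given prices and a given budget, what is the best performance that any detector can guarantee, and can message passing reach it?*

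**Contributions.** There are two main results.

**(i) The exact value of the graph** (Theorem 1). Against the best detector, an omniscient attacker can do no better than choose a noisy description of each node and rewire the graph so that it depends on these descriptions alone. This gives a formula for the minimax AUC, attained in polynomial time. For two symmetric communities it equals $\frac12+\frac12\sqrt{1-B/B_*}$, where $B_*$ is the budget that erases them (Corollary 1).

**(ii) The exact value of message passing** (Theorem 2). To hide from message passing, the attacker only has to equalize neighbor counts. This can be cheaper by an unbounded factor (Corollary 3).

*Supporting results* give both abandonment thresholds (Corollary 2), a two-layer detector that reaches the message-passing threshold without audits (Theorem 3), and a detector that is safe without audits or costs (Theorem 4).

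**What the results cover.** The graph is undirected and all edits are applied together, so the effects of an edit on other nodes are included. The attacker may create hubs or dense clusters and may frame benign nodes. The exact values need a few labels that the attacker cannot anticipate; Theorems 3 and 4 do not. All results are asymptotic in the number of nodes, and all proofs are in Appendix A.

## 2 Problem Setup

**Data.** Each node $v\in[n]$ has a hidden type $t_v$ in a finite set $T$ and features $x_v\in\mathbb R^k$. The pairs $(t_v,x_v)$ are i.i.d. with an arbitrary law. The label $y_v\in\{0,1\}$ (1 for fraud) is a function of $t_v$, and $\pi=\Pr(y_v=1)\in(0,1)$. Given types and features, each pair $uv$ is an edge of relation $r\in[R]$ independently with probability $dW^r_{t_ut_v}/n$. The matrices $W^r\in[0,1]^{T\times T}$ are symmetric and fixed, while $d\in[1,n]$ may depend on $n$. We write $A^r$ and $\tilde A^r$ for the clean and attacked adjacency matrices.

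**Attacks.** Inserting an $r$-edge between types $s$ and $t$ costs $c^+_{r,st}>0$, and deleting one costs $c^-_{r,st}>0$. Both are symmetric in $s,t$. A possibly empty set $Z\subseteq T$ of types is passive: both costs are infinite on $Z\times Z$. All other costs are finite, except that deletions between $Z$ and $T\setminus Z$ may also have infinite cost.

An attack with budget $B$ sees all types, features, and edges, and makes edits of total cost at most $Bdn/2$. This corresponds to a gang budget of $Bd/(2\pi)$ per fraudulent node.

**Detectors.** A detector $f$ sees the attacked graph, the features, and the labels of $m\le n^{1/3}$ *audited* nodes, drawn independently and uniformly after the attack. It may use private randomness. Labels that the attacker can anticipate can be included among the features. We write $\mathrm{AUC}_B(f)$ for the infimum, over attacks with budget $B$, of the expected AUC of its scores, with ties counted as one half.

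A detector is *local* if the score of $v$ is a function of the radius-$L$ neighborhoods of $v$ and of the audited nodes, together with the audited labels. Here $L\ge1$ and $L\log(2d)=o(\log n)$, and nodes may carry independent random seeds. This class contains depth-$L$ message passing with any width, aggregation, attention, or gating, trained in any way on independent graphs and fine-tuned on the audits.

**The fraud model.** This is the special case with the actions of Dongmo and Fokam Ninyim (2026). It has $T=\{0,1\}$, $y_v=t_v$, and $Z=\{0\}$. A fraudulent node inserts any $r$-edge at cost $c_r^+$, and deletes only edges to accomplices, at cost $c_r^-$. Relations are homophilous:
$$q_r=W^r_{00},\qquad a_r=W^r_{11}-q_r\ge0,\qquad b_r=q_r-W^r_{10}\ge0 .$$
We assume that $\eta_v=\Pr(y_v=1\mid x_v)$ lies in $(0,1)$ almost surely.

**Definition 1 (Disguise).** A *belief* is a probability vector $\mu$ on $T$, and $p(\mu)$ is its probability of fraud. Let $\nu_0$ be the law of the belief $\Pr(t_v\in\cdot\mid x_v)$. A *disguise* is a law $\nu$ on beliefs with $\int\varphi\,d\nu\ge\int\varphi\,d\nu_0$ for every continuous convex $\varphi$. For $\mu,\mu'$ drawn independently from $\nu$, set
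$$\mathrm{AUC}(\nu)=\frac12+\frac{\mathbb E\,|p(\mu)-p(\mu')|}{4\pi(1-\pi)} .$$

Disguises are the laws of the posterior given the features and one further signal about the node, and $\mathrm{AUC}(\nu)$ is the AUC of ranking by that posterior. In particular, $\mathrm{AUC}_0=\mathrm{AUC}(\nu_0)$ is the best graph-free AUC.

## 3 Theory

**Range of validity.** Upper bounds on performance hold at every degree, for detectors that know all parameters. The matching lower bounds of Theorems 1 and 2 need $d\to\infty$ and $m\to\infty$, at any rate. Theorems 3 and 4 allow bounded degree and $m=0$.

### 3.1 The price of a disguise

Consider two groups of nodes with type compositions $\mu$ and $\mu'$. The clean $r$-edges between them are distributed over pairs of types as
$$G^r_{st}(\mu,\mu')=W^r_{st}\,\mu(s)\mu'(t).$$
Changing this matrix by $X$ costs
$$|X|_r=\sum_{s,t}\big(c^+_{r,st}(X_{st})_++c^-_{r,st}(X_{st})_-\big),$$
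with $\infty\cdot0=0$. We consider two sets of targets:
$$\mathcal K^{\rm all}(\mu,\mu')=\{w\,\mu\otimes\mu':w\ge0\},$$
$$\mathcal K^{\rm loc}(\mu,\mu')=\{w\gamma:w\ge0,\ \gamma\text{ a coupling of }\mu\text{ and }\mu'\}.$$
In the first, edges between the groups ignore types. In the second, a node's expected number of edges to the other group ignores its type. For $\bullet\in\{\rm all,loc\}$, define
$$\kappa^\bullet(\mu,\mu')=\sum_r\ \min_{F\in\mathcal K^\bullet(\mu,\mu')}|F-G^r(\mu,\mu')|_r,\qquad \mathcal C^\bullet(\nu)=\iint\kappa^\bullet\,d\nu\,d\nu,\tag{1}$$
$$V^\bullet(B)=\min\{\mathrm{AUC}(\nu):\ \nu\text{ a disguise},\ \mathcal C^\bullet(\nu)\le B\}.\tag{2}$$
Each minimum in (1) is a linear program whose size depends only on $|T|$. Neither formula involves $n$ or $d$.

### 3.2 The value of the graph

**Theorem 1 (All detectors).** Let $B>0$.

(a) Every sequence of detectors satisfies $\limsup_n\mathrm{AUC}_B(f)\le V^{\rm all}(B)$.

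(b) If $d,m\to\infty$, the polynomial-time detector $f_{\rm cut}$ of Section 4 satisfies $\mathrm{AUC}_B(f_{\rm cut})\to V^{\rm all}(B)$. The only model parameter it is given is $d$.

The attack in (a) is independent of the detector, and it edits pairs independently once it has drawn a signal for each node. By (b), no other attack does better asymptotically, however closely it is adapted to the realized graph.

**Corollary 1 (Square-root law).** Take two equally likely types with $y_v=t_v$, no features, $Z=\emptyset$, and $W^r_{00}=W^r_{11}$. Let every edit of relation $r$ cost $c_r$, and suppose $B_*=\frac12\sum_rc_r|W^r_{11}-W^r_{10}|>0$. Then
$$V^{\rm all}(B)=\tfrac12+\tfrac12\sqrt{(1-B/B_*)_+}.$$

Here the optimal disguise is a noisy copy of the labels. A gang that spends three quarters of the budget needed to erase the communities still leaves an AUC of $3/4$.

### 3.3 The value of message passing

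**Theorem 2 (Local detectors).** Let $B>0$.

(a) Every sequence of local detectors satisfies $\limsup_n\mathrm{AUC}_B(f)\le\lim_{B'\uparrow B}V^{\rm loc}(B')$.

(b) If $d,m\to\infty$ and $d=n^{o(1)}$, the message-passing detector $f_{\rm count}$ of Section 4 is local and satisfies $\liminf_n\mathrm{AUC}_B(f_{\rm count})\ge V^{\rm loc}(B)$. The only model parameter it is given is $d$.

Since $V^{\rm loc}$ is monotone, the bounds coincide at all but countably many budgets. The attack in (a) leaves the types of adjacent nodes correlated, so the communities survive. Yet the visible neighborhood of a node, given its signal, has asymptotically the same law for every type.

### 3.4 Abandoning the graph

The abandonment threshold of each family is $B^\bullet_{\rm ab}=\inf\{B:V^\bullet(B)=\mathrm{AUC}_0\}$.

**Corollary 2 (Abandonment).** In the fraud model:

(a) Whatever the features,
$$B^{\rm all}_{\rm ab}=\sum_r\big(\pi^2c_r^-a_r+2\pi(1-\pi)c_r^+b_r\big).$$
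If $d/\log n\to\infty$, the threshold is the same when each fraudulent node has its own budget $Bd/(2\pi)$.

(b) $B^{\rm loc}_{\rm ab}=\mathbb E\,\kappa^{\rm loc}(\eta,\eta')$, where $\eta,\eta'$ are independent copies of $\eta_v$ and beliefs are identified with fraud probabilities. If $\eta'\le\eta$ and $\eta+\eta'\le1$, then with $z_r=b_r(1-\eta-\eta')-a_r\eta$,
$$\kappa^{\rm loc}(\eta,\eta')=\sum_r\Big(c_r^+b_r(1-\eta')(\eta-\eta')+\eta'\big(c_r^+(z_r)_++c_r^-(z_r)_-\big)\Big).$$

In the fixed-degree CSBM of Dongmo and Fokam Ninyim (2026), a relation is neutralized for linear detectors by the *cheaper* of injection and deletion. Against all detectors in the undirected model, the attacker must pay for *both*: nearly free camouflage does not hide a ring of accomplices. The threshold is linear in the costs, so its coefficients are the exact returns to hardening each action.

**Corollary 3 (Separation).** Take the fraud model with one relation, unit costs, $\pi=1/4$, and $(W_{10},W_{00},W_{11})=(1/4,1/2,1)$. Let $d,m\to\infty$ with $d=n^{o(1)}$. For every $\varepsilon>0$ there are $B\in(0,\varepsilon)$ and $s>0$ such that, with features $\mathcal N(\pm s,1)$:

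- one layer of mean aggregation has clean AUC tending to 1;
- every local detector has $\limsup\mathrm{AUC}_B(f)\le\frac12+\varepsilon$;
- $\liminf\mathrm{AUC}_B(f_{\rm cut})\ge1-\varepsilon$.

In this example no adversarial training, gating, or added width can repair a local detector, although almost all the information is still in the graph.

### 3.5 Detection without audits

**Theorem 3 (Two layers suffice).** In the fraud model, at every degree and with $m=0$, if $B<B^{\rm loc}_{\rm ab}$ then some two-layer message-passing detector has $\liminf_n\mathrm{AUC}_B(f)>\mathrm{AUC}_0$.

This detector depends on the model, the costs, and $B$. With Theorem 2(a), it shows that $B^{\rm loc}_{\rm ab}$ is the exact threshold for local detectors even at bounded degree. Neither further depth nor audits move it.

The next detector needs no costs either. Let $g$ be the quantile function of $\eta_v$.

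**Theorem 4 (Safety without costs).** In the fraud model, let $\delta,\epsilon\in(0,\frac12)$ and $\beta\in(0,1-\epsilon]$ satisfy $g(\beta+\epsilon)\le\frac12-\delta$. Put
$$\pi_1=\int_0^\beta g,\qquad \pi_0=\beta-\pi_1,\qquad B_\beta=\sum_r\big(\pi_1^2c_r^-a_r+2\pi_0\pi_1c_r^+b_r\big).$$
The polynomial-time detector $f_{\rm peel}$ of Section 4 uses the feature model, $d$, and the benign rates $q_r$, but no audits, costs, or budget. For all costs and all $B\in[0,\infty]$,
$$\mathrm{AUC}_B(f_{\rm peel})\ \ge\ \mathrm{AUC}_0+\frac{\epsilon\delta^2}{C}\Big(B_\beta-B-\frac{C}{\delta\sqrt d}\Big)_+-o(1),$$
where $C$ depends only on $R$ and the costs. The case $B=\infty$ allows any number of finite-cost edits.

If $\eta_v\le\frac12-\delta$ almost surely, take $\beta=1-\epsilon$. One detector then beats abstention for all $B<B^{\rm all}_{\rm ab}-O(\epsilon+1/(\delta\sqrt d))$, under every cost vector, while no detector does so above $B^{\rm all}_{\rm ab}$.

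The relation-rich CSBMs of Dongmo and Fokam Ninyim (2026) have $\pi=0.1$ and features $\mathcal N(\pm0.35,1)$. With these values, fewer than $0.3\%$ of either class have $\eta_v\ge\frac12$, so the parameters can be chosen to give $B_\beta\ge0.99\,B^{\rm all}_{\rm ab}$.

## 4 Cost-Oblivious Detection

**(1) Refinement.** Both $f_{\rm cut}$ and $f_{\rm count}$ build partitions $\mathcal P_0,\dots,\mathcal P_h$ of the nodes. The partition $\mathcal P_0$ groups nodes by their features, using the cubes of side $2^{-h}$ that tile $[-h,h)^k$ and one cell for the complement. Set
$$K_0=(2h2^h)^k+1,\qquad N_\ell=hK_\ell,\qquad K_{\ell+1}=K_\ell(N_\ell^2+1)^{RK_\ell}.$$
Let $P_i$ be the cells of $\mathcal P_\ell$, let $M^r=(n/d)\tilde A^r$, and let $w^r_{ij}$ be the average of $M^r$ on $P_i\times P_j$. The two detectors obtain $\mathcal P_{\ell+1}$ as follows.

- $f_{\rm cut}$ uses the algorithm of Alon and Naor (2006). Given a matrix, it finds in deterministic polynomial time a submatrix whose absolute sum is at least an absolute constant $c_{\rm AN}>0$ times the largest such sum. The detector runs it on $M^r-w^r_{ij}$ restricted to $P_i\times P_j$, for all $r,i,j$, and splits the cells by all the row and column sets found.
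- $f_{\rm count}$ splits each cell by the values $\min\{\lfloor N_\ell\deg_r(v,P_j)/d\rfloor,N_\ell^2\}$ for all $r,j$. Here $\deg_r(v,P_j)$ counts the $r$-neighbors of $v$ in $P_j$ after the attack. Cells are named by their lists of values, so this is one layer of message passing.

In both cases $\mathcal P_\ell$ has at most $K_\ell$ cells. We take the largest $h$ with $K_h\le\min(d,m)^{1/5}$, and for $f_{\rm count}$ we also require $h^2\log(2d)\le\log n$. Under the hypotheses of Theorems 1(b) and 2(b), $h\to\infty$ and $f_{\rm count}$ is local.

**(2) Readout.** The score of a node is the fraction of fraud among the audits that fall in its cell of $\mathcal P_h$, or 0 if there are none.

**(3) Peeling.** Let $\rho_v$ be the quantile of $\eta_v$, randomized on atoms, so that the $\rho_v$ are i.i.d. uniform and $\eta_v=g(\rho_v)$. Let $E^r$ be $\tilde A^r$ with $dq_r/n$ subtracted from its off-diagonal entries, and let $C_1$ be the absolute constant of Fact 2 in Appendix A.

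The detector $f_{\rm peel}$ starts from $Q=\{v:\rho_v\le\beta\}$. While some $E^r_{Q\times Q}$ has spectral norm above $\tau=4C_1\sqrt d/\delta$, it takes a unit eigenvector $z$ attaining that norm and removes one node from $Q$, choosing $v$ with probability $z_v^2$.

Let $S$ be the set of removed nodes. Every node receives the score $\rho_v$. If $|S|\ge4RC_1n/(\delta d)$, each node of $S$ then has its score raised by $\epsilon$, independently with probability $\delta/4$.

## 5 Related Work

**Graph fraud detection.** The priced threat model and the abandonment question come from Dongmo and Fokam Ninyim (2026). Hooi et al. (2016) bound the fraud that can escape a dense-subgraph detector under camouflage. Gosch et al. (2023) use the CSBM to study when edge edits change the Bayes label. None of these computes a minimax value over all detectors.

**Robust community detection.** Makarychev et al. (2016) give error bounds and lower bounds under outlier edges. Ding et al. (2021) achieve robust weak recovery down to the Kesten–Stigum threshold, and Liu and Moitra (2022) obtain minimax rates under node corruptions. Hopkins et al. (2026) come within any $\varepsilon$ of the optimal clean accuracy when the corrupted fraction is small enough. These results need no audits and cover bounded degree. Theorem 1 instead gives the exact loss at every corruption level, which to our knowledge is new even in the setting of Corollary 1.

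**Trusted labels and optimal robust risk.** Combining corrupted data with a few verified points is the semi-verified model of Charikar et al. (2017). Bressan et al. (2026) use label queries to find corrupted vertices under an expansion assumption. For independent samples, optimal adversarial risk is an optimal transport problem (Bhagoji et al., 2019; Pydi and Jog, 2020). Formula (2) resembles Bayesian persuasion (Kamenica and Gentzkow, 2011), with a cost that is quadratic in $\nu$ because each edit involves two nodes.

**Regularity, locality, and filtering.** Scott (2011) removed the upper-regularity hypothesis from sparse regularity by changing the energy function. We use his idea with the energy $e^{-w}$. The relation between message passing, color refinement, and equitable partitions is known (Ramana et al., 1994; Morris et al., 2019; Xu et al., 2019), also for graphons (Grebík and Rocha, 2022; Böker et al., 2023). Kanade et al. (2016) compare local and global algorithms in block models without an attacker. Removing nodes according to a squared eigenvector is due to Acharya et al. (2022). We use that step with precision close to one half and turn it into a safe ranking.

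## 6 Conclusion and Limitations

At diverging degree, the worth of a manipulated graph is the AUC of the best disguise that the attacker can afford. Disguises never cost more against message passing, and they can cost much less. Part of the trust trap is therefore a limit of the architecture, and ignorance of costs does not force abstention.

**Limitations.** The exact values use audits, and the refinement detectors converge too slowly to be practical. Without audits we obtain thresholds but not the whole curve. We do not determine the exact threshold for all detectors at bounded degree, or without audits when features alone can make fraud more likely than not. Per-node budgets are treated only in Corollary 2(a). Theorem 4 assumes a homogeneous benign graph with known rates, and its guaranteed gain is small. We report no experiments.

## Impact Statement

The optimal attacks require the types of all nodes and serve to prove upper bounds. The results may help a defender decide which actions to harden and when to supplement message passing with global checks. They do not measure the vulnerability of any deployed system.

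## A Proofs

**Preliminaries.** Let $c_{\min}$ be the smallest cost and $c_{\max}$ the largest finite cost (both taken to be 1 if no cost is finite). "With high probability" means with probability $1-o(1)$.

*Fact 1.* There is an absolute constant $C_0$ such that, with high probability, for all $r$ and all $S,S'\subseteq[n]$,
$$\Big|\sum_{u\in S,\,v\in S'}\big(A^r_{uv}-dW^r_{t_ut_v}/n\big)\Big|\le C_0\sqrt d\,n .$$
The sum has variance at most $2dn$ and independent terms bounded by 2, and the diagonal contributes at most $d$. Bernstein's inequality and a union bound over the $4^n$ pairs of sets give the claim.

*Fact 2* (Feige and Ofek, 2005; Chin et al., 2015). There is an absolute constant $C_1$ with the following property. Let a graph on at most $n$ nodes have independent edges of probability at most $d/n$, where $d\ge1$. With high probability one can remove at most $C_1n/d$ nodes so that $\|A-\mathbb EA\|\le C_1\sqrt d$ on the remaining ones.

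**Lemma 1.** (a) The minima in (1) and (2) are attained, and $V^\bullet$ is right-continuous. (b) When a minimum in (1) is finite, its minimizers have total mass $w\le\bar w:=1+2c_{\max}/c_{\min}$. For $\bullet={\rm all}$ they have $w\le1$.

*Proof.* (a) The function $|\cdot|_r$ is lower semicontinuous and at least $c_{\min}\|\cdot\|_1$, and the condition $F\in\mathcal K^\bullet(\mu,\mu')$ is closed in $(F,\mu,\mu')$. So (1) is attained and $\kappa^\bullet$ is lower semicontinuous. Hence $\mathcal C^\bullet$ is weakly lower semicontinuous.

Disguises form a weakly compact set on which $\mathrm{AUC}(\cdot)$ is continuous. The law $\nu_1$ of the point mass at $t_v$ is a disguise of cost 0, so (2) is feasible. Attainment and right-continuity follow by compactness.

(b) For $\bullet={\rm all}$, the cost increases in $w$ beyond 1, because $W^r\le1$.

For $\bullet={\rm loc}$, it suffices to find a finite-cost point of mass at most 1, since such a point costs at most $2c_{\max}$. Suppose $w\gamma$ has finite cost and $w>1$, and write $G=G^r(\mu,\mu')$. Then
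$$G(Z\times Z)=w\gamma(Z\times Z)\ge\mu(Z)+\mu'(Z)-1.$$
Let $H$ equal $G$ on pairs that meet $Z$, and 0 elsewhere. Subtracting the marginals of $H$ from $\mu$ and $\mu'$ leaves two nonnegative vectors of mass $1-\|H\|_1$. By the display, their masses on $Z$ sum to at most $1-\|H\|_1$. They therefore have a coupling $H'$ that vanishes on $Z\times Z$. Then $H+H'$ is a coupling of $\mu$ and $\mu'$ with finite cost. $\square$

**Proof of Theorems 1(a) and 2(a).** Fix a disguise $\nu$ with $\mathcal C^\bullet(\nu)<B$. We build an attack under which every detector of the family has expected AUC at most $\mathrm{AUC}(\nu)+o(1)$.

*Step 1: the attack.* By Strassen's theorem (1965), the convex order in Definition 1 yields a pair $(\mu^0,\mu)$ with marginals $\nu_0,\nu$ and $\mathbb E[\mu\mid\mu^0]=\mu^0$. Draw $x$, then draw $\mu$ given $\mu^0=\Pr(t\in\cdot\mid x)$, then draw $t\sim\mu$. The pair $(t,x)$ has the correct law, and $t$ has law $\mu$ given $(x,\mu)$. The attacker samples $\mu_v$ given $(t_v,x_v)$ from this joint law, independently for each node.

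Let $F^r(\mu,\mu')$ be the minimizer in (1) of least Euclidean norm. It is unique and measurable, and it is transposed when $\mu$ and $\mu'$ are exchanged. Put
$$U^r_{uv}=\frac{F^r_{t_ut_v}(\mu_u,\mu_v)}{\mu_u(t_u)\,\mu_v(t_v)} .$$
Independently for each pair and relation, the attacker changes the edge probability to $\min(1,dU^r_{uv}/n)$. It uses a random deletion if the probability must fall, and a random insertion if it must rise. Edits of infinite cost have probability zero.

Given the node variables, the expected cost is at most $d/n$ times a sum over pairs of an integrable kernel with mean $\mathcal C^\bullet(\nu)$. The conditional variance is at most $c_{\max}$ times the conditional mean. By the law of large numbers for U-statistics and Chebyshev's inequality, the cost is below $Bdn/2$ with high probability. If it is not, the attacker makes no edits. This changes the law by $o(1)$ in total variation, so we ignore it.

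*Step 2: a bound on the AUC.* Let $u,v$ be independent uniform nodes. Let $\chi$ be $1$, $\frac12$, or $0$ according to whether $u$ scores above, equal to, or below $v$. The expected AUC is
$$\frac{\mathbb E[y_u(1-y_v)\chi]}{\pi(1-\pi)}+o(1).$$
Suppose that, given $\mu_u$, $\mu_v$, and the two scores, the labels $y_u,y_v$ are independent with means $p=p(\mu_u)$ and $p'=p(\mu_v)$. By the symmetry between $u$ and $v$, the numerator equals
$$\tfrac12\mathbb E[p(1-p')\chi+p'(1-p)(1-\chi)].$$
This is at most
$$\tfrac12\mathbb E[\max(p,p')-pp']=\tfrac12\pi(1-\pi)+\tfrac14\mathbb E|p-p'|,$$
which gives the bound $\mathrm{AUC}(\nu)$. It remains to verify the supposition up to $o(1)$ in total variation.

*Step 3: all detectors.* Here $U^r_{uv}$ is a function of $(\mu_u,\mu_v)$ alone. Given all the pairs $(x_v,\mu_v)$ and the attacked graph, the types are therefore still independent with laws $\mu_v$. With high probability $u$ and $v$ are distinct and unaudited, so Step 2 applies.

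*Step 4: local detectors.* Write $F^r=w_r\gamma_r$. Consider the branching process in which an individual $(x,\mu,s)$ has $r$-children $(x',\mu',t)$ according to a Poisson process with intensity
$$d\,w_r(\mu,\mu')\,\frac{\gamma_r(s,t)}{\mu(s)}\,\Pr(\mathrm dx',\mathrm d\mu').$$
Take $m+2$ independent copies to depth $L$, with roots distributed as $(x_v,\mu_v,t_v)$. Call the forest with its types erased the *visible forest*.

Summing the intensity over $t$ removes its dependence on $s$. So the visible forest can be generated first, without types. The root types are then drawn independently from their beliefs, and types are passed down by the kernels $\gamma_r(s,\cdot)/\mu(s)$. Each kernel maps $\mu$ to $\mu'$. Thus, given the visible forest, the root types are independent and the type of every node $u$ has law $\mu_u$. The supposition of Step 2 holds exactly in this forest, even if the labels of the other $m$ roots are revealed.

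We now compare the forest with the radius-$L$ neighborhoods of $m+2$ uniform nodes, which are distinct with high probability. For a realization with $N$ nodes, let $\Lambda\le R\bar wdN$ be the total offspring intensity of its nodes of depth less than $L$. Let $\Sigma$ be the sum of $dU^r_{uv}/n$ over all relations and all pairs of its nodes. If $\Sigma\le1$ and $\Lambda\le n$, its likelihood in the graph, divided by its likelihood in the branching process, is at least
$$(1-N/n)^N\,(1-\Sigma)\,(1-\Lambda/n)^n\,e^{\Lambda}.\tag{3}$$
The first factor accounts for the choice of distinct nodes, and the second for the absence of further edges among them. The third accounts for the absence of edges from nodes of depth less than $L$ to the rest of the graph. The last is the Poisson normalization.

We have $\mathbb EN\le(m+2)\sum_{j\le L}(R\bar wd)^j\le n^{1/3+o(1)}$, so $N\le n^{0.4}$ with high probability. Also $d=n^{o(1)}$, so $N^2/n$ and $\Lambda^2/n$ tend to 0 in probability.

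Finally, $U^r_{uv}\le\bar w/\mu_u(t_u)$, and $1/\mu_u(t_u)$ has mean at most $|T|$ given the visible forest. So $\Sigma$ has conditional mean at most $R\bar w|T|dN^2/n$, and it tends to 0 in probability. Hence (3) tends to 1 in probability under the branching process, and the total variation distance tends to 0. This proves Theorem 2(a).

*Step 5: the boundary case for all detectors.* Let $\nu$ attain $V^{\rm all}(B)$, and write $e_t$ for the point mass at $t$. Using the same $w$ for every $t$ gives
$$\sum_t\mu'(t)\,\kappa^{\rm all}(\mu,e_t)\le\kappa^{\rm all}(\mu,\mu').$$
Since $\kappa^{\rm all}(e_s,e_t)=0$, the disguise $(1-\varepsilon)\nu+\varepsilon\nu_1$ costs at most $(1-\varepsilon^2)B<B$. Apply Steps 1–3 to it and let $\varepsilon\to0$. $\square$

**Proof of Theorems 1(b) and 2(b).** For a partition $\mathcal P$ with cells $P_i$, let $\alpha_i=|P_i|/n$ and let $\mu_i$ be the empirical distribution of types in $P_i$. Let $I,J$ be independent with law $\alpha$, and let $\hat\pi$ be the empirical fraud rate. Ranking the cells by $p(\mu_i)$ gives an AUC of exactly
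$$O(\mathcal P)=\frac12+\frac{\mathbb E|p(\mu_I)-p(\mu_J)|}{4\hat\pi(1-\hat\pi)}.$$
By Jensen's inequality, refining a partition does not decrease $O$.

*Step 1: reduction to $O(\mathcal P_h)$.* The audits are independent of $\mathcal P_h$. If $P_i$ receives $m_i$ audits, its score $\hat p_i$ satisfies
$$\mathbb E|\hat p_i-p(\mu_i)|\le\mathbb E(m_i+1)^{-1/2}\le(m\alpha_i)^{-1/2}.$$
Misordering two cells loses at most $\alpha_i\alpha_j|p(\mu_i)-p(\mu_j)|/(\hat\pi(1-\hat\pi))$. When this happens, $|p(\mu_i)-p(\mu_j)|$ is at most the sum of the two estimation errors. So the expected loss relative to $O(\mathcal P_h)$ is at most $\sqrt{K_h/m}/(\hat\pi(1-\hat\pi))$, which tends to 0 in probability.

Choose events of probability $1-o(1)$ on which Fact 1 holds and, for every fixed $h_0$, the empirical joint frequencies of types and level-$h_0$ feature cells converge. These events concern only the clean data. It suffices to show that every sequence of instances in these events, with any edits of budget $B$, has a subsequence along which $\liminf O(\mathcal P_h)\ge V^\bullet(B)$. Fix such a sequence. From now on, expectations are over $I$ and $J$.

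*Step 2: a round with little change.* The energy $\sum_r\mathbb E\exp(-w^r_{IJ})$ lies in $[0,R]$ and does not decrease under refinement. So it grows by at most $R/h$ from some $\mathcal P_\ell$ to $\mathcal P_{\ell+1}$. We work with this $\mathcal P_\ell$.

Let $X$ be the average of $M^r$ on the block of $\mathcal P_{\ell+1}$ that contains a uniform point of $P_i\times P_j$. Its mean is $w=w^r_{ij}$. Let $D^r_{ij}$ be the mean of $(w-X)_+$. Since $e^z-1-z\ge z_+^2/2$, the mean of $e^{-X}-e^{-w}$ is at least $e^{-w}(D^r_{ij})^2/2$. Therefore
$$\sum_r\mathbb E\big[e^{-w^r_{IJ}}(D^r_{IJ})^2\big]\le2R/h\to0 .$$
Moreover $\mathbb Ew^r_{IJ}\le1+B/c_{\min}+o(1)$, so $w^r_{IJ}$ is tight. It follows that $D^r_{IJ}\to0$ in probability.

*Step 3: the blocks are close to $\mathcal K^\bullet$.* Let $F^r_{ij}(s,t)$ be the sum of $M^r_{uv}$ over $u\in P_i$ of type $s$ and $v\in P_j$ of type $t$, divided by $|P_i||P_j|$. This matrix has total mass $w^r_{ij}$.

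For $f_{\rm cut}$, the submatrix found is a union of blocks of $\mathcal P_{\ell+1}$. Since $X-w$ has mean zero, its absolute sum is at most $D^r_{ij}|P_i||P_j|$. The approximation guarantee then bounds the sum over every submatrix, including those defined by types:
$$|F^r_{ij}(s,t)-w^r_{ij}\mu_i(s)\mu_j(t)|\le D^r_{ij}/c_{\rm AN}.\tag{4}$$

For $f_{\rm count}$ and $v\in P_i$, let $\zeta_v=\deg_r(v,P_j)/(d\alpha_j)$, and let $\bar\zeta_v$ be its average over the cell of $v$ in $\mathcal P_{\ell+1}$. On that cell, either $\zeta$ varies by less than $1/(N_\ell\alpha_j)$, or $\zeta\ge N_\ell$ throughout. So if $w^r_{ij}\le N_\ell$,
$$(w^r_{ij}-\zeta_v)_+\le(w^r_{ij}-\bar\zeta_v)_++\frac1{N_\ell\alpha_j}.$$
By Jensen's inequality, the first term on the right averages to at most $D^r_{ij}$ over $P_i$. Since $\zeta_v-w^r_{ij}$ has mean zero on $P_i$, summing it over the nodes of type $s$ gives
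$$\Big|\sum_tF^r_{ij}(s,t)-w^r_{ij}\mu_i(s)\Big|\le D^r_{ij}+\frac1{N_\ell\alpha_j}.\tag{5}$$
Here $\mathbb E[1/(N_\ell\alpha_J)]\le K_\ell/N_\ell=1/h$, and $\Pr(w^r_{IJ}>N_\ell)\to0$. Exchanging $i$ and $j$ gives the same control of column sums.

*Step 4: the cost.* Define $\hat G^r_{ij}$ in the same way as $F^r_{ij}$, but from the clean graph. Each edit changes two entries of $M^r$ by $n/d$, and $|\cdot|_r$ is subadditive. Hence
$$\sum_r\mathbb E\,|F^r_{IJ}-\hat G^r_{IJ}|_r\le B.\tag{6}$$
By Fact 1,
$$\mathbb E\|\hat G^r_{IJ}-G^r(\mu_I,\mu_J)\|_1\le C_0|T|^2K_h^2/\sqrt d\to0.$$

*Step 5: the limit.* The tuple $(\mu_I,\mu_J,(F^r_{IJ},\hat G^r_{IJ})_r)$ is tight. Along a subsequence it converges in law to $(\mu,\mu',(F^r,G^r(\mu,\mu'))_r)$, where $\mu$ and $\mu'$ are independent with a common law $\nu$. By (4) or (5), $F^r\in\mathcal K^\bullet(\mu,\mu')$ almost surely. Since $|\cdot|_r$ is nonnegative and lower semicontinuous, (6) passes to the limit. Thus $\mathcal C^\bullet(\nu)\le B$.

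For each fixed $h_0$, the partition $\mathcal P_\ell$ eventually refines the level-$h_0$ feature partition. For continuous convex $\varphi$, Jensen's inequality therefore gives
$$\int\varphi\,d\nu\ge\mathbb E\,\varphi\big(\Pr(t\in\cdot\mid\text{level-}h_0\text{ cell of }x)\big).$$
As $h_0\to\infty$, the right side tends to $\int\varphi\,d\nu_0$ by martingale convergence. So $\nu$ is a disguise, and
$$O(\mathcal P_h)\ge O(\mathcal P_\ell)\to\mathrm{AUC}(\nu)\ge V^\bullet(B).$$
This proves Theorem 2(b) and, together with Theorem 1(a), Theorem 1(b). $\square$

**Proof of Corollary 1.** Put $\sigma=2p(\mu)-1$. Disguises are the laws of $\sigma\in[-1,1]$ with mean zero. Types drawn from $\mu$ and $\mu'$ agree with probability $(1+\sigma\sigma')/2$. The best $w$ in (1) is a weighted median, so $\kappa^{\rm all}=B_*(1-|\sigma\sigma'|)$. The budget constraint becomes $\mathbb E|\sigma|\ge z:=\sqrt{(1-B/B_*)_+}$. By Jensen's inequality,
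$$\mathrm{AUC}(\nu)=\tfrac12+\tfrac12\mathbb E|\sigma-\sigma'|\ge\tfrac12+\tfrac12\mathbb E|\sigma|\ge\tfrac12+\tfrac z2 .$$
Equality holds when $\sigma=\pm z$ with equal probabilities. $\square$

**Proof of Corollary 2.** Let $\Delta(\nu,\nu')=\mathbb E|p-p'|$ for independent $p\sim\nu$ and $p'\sim\nu'$. For a disguise $\nu$, convexity gives
$$\Delta(\nu,\nu)\ge\Delta(\nu,\nu_0)\ge\Delta(\nu_0,\nu_0).$$
If $\mathrm{AUC}(\nu)=\mathrm{AUC}_0$, the three terms are equal. But $2\Delta(\nu,\nu_0)-\Delta(\nu,\nu)-\Delta(\nu_0,\nu_0)$ is twice the squared $L^2$ distance between the two distribution functions, so then $\nu=\nu_0$. By Lemma 1(a), $B^\bullet_{\rm ab}=\mathcal C^\bullet(\nu_0)$.

(a) For $\eta,\eta'<1$, finite cost forces $w=q_r$. So
$$\kappa^{\rm all}(\eta,\eta')=\sum_r\big(c_r^-a_r\eta\eta'+c_r^+b_r(\eta+\eta'-2\eta\eta')\big),$$
and taking expectations gives the formula.

With high probability, individual budgets sum to at most $(B+o(1))dn/2$, so they cannot lower the threshold. Conversely, consider the attack that resets every rate to $q_r$, and charge each edit between accomplices to a random endpoint. If $d/\log n\to\infty$, Chernoff's bound shows that with high probability every fraudulent node pays at most $(B^{\rm all}_{\rm ab}+o(1))d/(2\pi)$.

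(b) Write $F_{st}=U_{st}\mu(s)\mu'(t)$ and drop the index $r$. The solutions of the marginal constraints with $U_{00}=q$ form the line
$$U_{10}=q-\theta\eta',\qquad U_{01}=q-\theta\eta,\qquad U_{11}=q+\theta(1-\eta-\eta').$$
Edges between the two classes cannot be deleted, so $\theta\le b/\eta$. The cost of the two mixed entries has slope $-c^+\eta\eta'(2-\eta-\eta')$ in $\theta$. The cost of the entry $(1,1)$ has slope at most $c^+\eta\eta'(1-\eta-\eta')$. So $\theta=b/\eta$ is optimal, and substituting it gives the formula. $\square$

**Proof of Corollary 3.** Removing the features enlarges the set of disguises, so it can only lower $V^{\rm all}$. Since $\kappa^{\rm all}>0$ on $(0,1)^2$, a disguise of cost zero is supported on $\{0,1\}$, and hence $V^{\rm all}(0)=1$. By right-continuity in the featureless model, there is $B\in(0,\varepsilon)$ with $V^{\rm all}(B)\ge1-\varepsilon$ for all features.

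As $s\to0$, we have $\eta_v\to1/4$ in probability and $\mathrm{AUC}_0\to1/2$. The formula of Corollary 2(b) is continuous and vanishes at $\eta=\eta'=1/4$. Also $\kappa^{\rm loc}\le\kappa^{\rm all}$, which is bounded. So $B^{\rm loc}_{\rm ab}\to0$. Choose $s>0$ with $B^{\rm loc}_{\rm ab}<B$ and $\mathrm{AUC}_0\le\frac12+\varepsilon$, and apply Theorems 1 and 2.

In the clean graph, the fraud share among the neighbors of a node tends to $4/7$ if the node is fraudulent and to $1/7$ if it is benign. So the neighbor mean of the features separates the classes as $d\to\infty$. $\square$

**Promoting nodes.** Both detectors without audits perturb the graph-free ranking in the following way.

**Lemma 2.** Let $\epsilon,\lambda\in(0,1)$. Let $\phi_v\in[0,1]$ depend arbitrarily on the data, with $\phi_v=0$ when $\rho_v>1-\epsilon$. Given the data, draw $\xi_v\sim{\rm Bernoulli}(\lambda\phi_v)$ independently. Then the scores $\rho_v+\epsilon\xi_v$ have expected AUC at least
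$$\mathrm{AUC}_0+\frac{\lambda\epsilon}{\pi(1-\pi)}\,\mathbb E\Big[\frac1n\sum_v\phi_v\big(y_v-g(\rho_v+\epsilon)-\lambda\big)\Big]-o(1),$$
uniformly in $\phi$.

*Proof.* The AUC of the scores $\rho_v$ tends to $\mathrm{AUC}_0$. A node $v$ overtakes $u$ exactly when $\xi_v=1$, $\xi_u=0$, and $\rho_u\in(\rho_v,\rho_v+\epsilon)$. This changes the number of correctly ordered fraud–benign pairs by $y_v-y_u$. For $u$ in that window, the expected change is
$$\lambda\phi_v(1-\lambda\phi_u)(y_v-y_u)\ge\lambda\phi_v(y_v-y_u-\lambda).$$
By the Glivenko–Cantelli theorem, uniformly over windows, a window contains $\epsilon n+o(n)$ nodes, of which at most $\epsilon g(\rho_v+\epsilon)n+o(n)$ are fraudulent. Sum over $u$ and $v$, and divide by $\hat\pi(1-\hat\pi)n^2$. $\square$

**Proof of Theorem 3.**

*Step 1: edge weights from duality.* A matrix $F\ge0$ lies in $\mathcal K^{\rm loc}(\eta,\eta')$ if and only if
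$$\sum_{s,t}F_{st}(s-\eta)=\sum_{s,t}F_{st}(t-\eta')=0.$$
The $r$-th minimum $\kappa_r$ in (1) is finite, because $F=q_r\,\mu\otimes\mu'$ has finite cost. By linear programming duality, there are multipliers $\psi,\psi'$ such that, with $\Gamma_{st}=\psi\,(s-\eta)+\psi'\,(t-\eta')$,
$$\kappa_r=\inf_{F\ge0}\Big\{|F-G^r|_r+\sum_{s,t}F_{st}\Gamma_{st}\Big\}.$$
The infimum separates over entries. Its finiteness and its value give
$$\Gamma_{st}\ge-c^+_{r,st},\qquad\sum_{s,t}G^r_{st}\min(\Gamma_{st},c^-_{r,st})=\kappa_r.\tag{7}$$
Choose the multipliers of least norm. They are measurable and have the form $\psi=\psi_r(\eta,\eta')$ and $\psi'=\psi_r(\eta',\eta)$.

Replace both by 0 wherever either exceeds $H$ in absolute value. The inequality in (7) still holds. As $H\to\infty$, the quantity
$$\kappa_H=\sum_r\mathbb E\sum_{s,t}G^r_{st}\min(\Gamma_{st},c^-_{r,st})$$
increases to $B^{\rm loc}_{\rm ab}$. Fix $H$ with $\kappa_H>B$.

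*Step 2: the statistic.* Call a node a *hub* if its total degree after the attack exceeds $Nd$, for a constant $N$ chosen below. Let $Y_v=0$ at hubs. At other nodes, let $Y_v$ be $1/d$ times the sum of $\psi_r(\eta_v,\eta_u)$ over all relations $r$ and all non-hub $r$-neighbors $u$. Two layers compute $Y_v$, and $|Y_v|\le HN$.

The sum $d\sum_v(y_v-\eta_v)Y_v$ is the sum of $\Gamma$ over the edges of the attacked graph that avoid hubs. A retained clean edge contributes at least $\min(\Gamma,c^-)$. A deleted edge contributes $0\ge\min(\Gamma,c^-)-c^-$. An inserted edge contributes at least $-c^+$. Since $|\Gamma|\le2H$,
$$d\sum_v(y_v-\eta_v)Y_v\ge\sum_{\text{clean edges}}\min(\Gamma,c^-)-\frac{Bdn}2-2H\,\#\{\text{clean edges at hubs}\}.$$
The first sum has mean $\kappa_Hd(n-1)/2$. The expected number of hubs is $O(n/N)$, and the expected sum of squared clean degrees is $O(d^2n)$. By the Cauchy–Schwarz inequality, the last count has mean $O(dn/\sqrt N)$. For $N$ large, and then for all large $n$ and every attack,
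$$\mathbb E\Big[\frac1n\sum_v(y_v-\eta_v)Y_v\Big]\ge\frac{\kappa_H-B}4 .$$

*Step 3: the ranking.* Let $\phi_v=\frac12+Y_v/(2HN)$. Since $\mathbb E(y_v-\eta_v)=0$,
$$\mathbb E\Big[\frac1n\sum_v\phi_v(y_v-\eta_v)\Big]\ge\omega:=\frac{\kappa_H-B}{8HN}.$$
Setting $\phi_v=0$ when $\rho_v>1-\epsilon$ loses at most $\epsilon$. Replacing $\eta_v$ by $g(\rho_v+\epsilon)$ loses at most $\int_0^{1-\epsilon}(g(\rho+\epsilon)-g(\rho))\,d\rho\le\epsilon$. Lemma 2 with $\epsilon=\lambda=\omega/4$ now gives a positive gain. $\square$

**Proof of Theorem 4.**

*Step 1: almost half of the removed nodes are fraudulent.* No attack changes an edge between benign nodes. By Fact 2, with high probability there is a set $D$ of at most $RC_1n/d$ nodes such that every $E^r$ has norm at most $C_1\sqrt d$ on the benign nodes outside $D$.

At a removal step, let $Y$ be the set of these nodes that remain in $Q$, and let $\Lambda=\|E^r_{Q\times Q}\|>\tau$. The eigenvector equation, restricted to $Y$, gives
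$$\Lambda\|z_Y\|\le C_1\sqrt d\,\|z_Y\|+\Lambda\|z_{Q\setminus Y}\| .$$
So $\|z_{Q\setminus Y}\|\ge(1-\delta/4)\|z_Y\|$, which implies $\|z_{Q\setminus Y}\|^2\ge\frac12-\frac\delta4$.

Each removed node is therefore fraudulent or in $D$ with conditional probability at least $\frac12-\frac\delta4$. There are at most $n$ steps. By Azuma's inequality, with high probability,
$$\sum_{v\in S}y_v\ge\big(\tfrac12-\tfrac\delta4\big)|S|-|D|-o(n).$$

*Step 2: the gain.* Let $\phi$ be the indicator of $S$ if $|S|\ge4RC_1n/(\delta d)$, and let $\phi=0$ otherwise. In the first case $|D|\le\delta|S|/4$. Also $g(\rho_v+\epsilon)\le\frac12-\delta$ on $S$. With $\lambda=\delta/4$, in both cases,
$$\sum_v\phi_v\big(y_v-g(\rho_v+\epsilon)-\lambda\big)\ge\frac\delta4\sum_v\phi_v-o(n).$$
By Lemma 2 and $\pi(1-\pi)\le\frac14$, the expected AUC is at least
$$\mathrm{AUC}_0+\frac{\epsilon\delta^2}4\,\mathbb E\Big(\frac{|S|}n-\frac{4RC_1}{\delta d}\Big)_+-o(1).\tag{8}$$
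This holds for any number of edits, which proves the case $B=\infty$.

*Step 3: a small budget forces a large $S$.* Let $Q_s$ be the set of nodes of class $s$ that are left in $Q$ at the end, and put $u_s=|Q_s|/n$. With high probability, $u_s\ge\pi_s-|S|/n-o(1)$.

By the stopping rule, the entries of $\tilde A^r$ on $Q_s\times Q_t$ sum to $dn\,q_ru_su_t$, up to an error of $\tau n+d$. By Fact 1, the entries of $A^r$ there sum to $dn\,W^r_{st}u_su_t$, up to an error of $C_0\sqrt d\,n$. The attacker must pay for the differences, by deletions within $Q_1$ and by insertions between $Q_1$ and $Q_0$. Hence, for a constant $C'$ that depends only on $R$ and the costs,
$$B\ge\sum_r\big(c_r^-a_ru_1^2+2c_r^+b_ru_0u_1\big)-\frac{C'}{\delta\sqrt d}\ge B_\beta-C'\frac{|S|}n-\frac{C'}{\delta\sqrt d}-o(1).$$
Substituting the resulting lower bound on $|S|/n$ into (8) completes the proof. $\square$
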